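# Randomized Low-Rank Smoothing of the Maximum Eigenvalue Function on a Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential penalty approximates the maximum eigenvalue of symmetric matrices of order $n$ with an error $\Delta$ and an operator-norm smoothness constant $\beta$ such that $\Delta\beta\le\ln n$. Its gradient, however, involves all $n$ eigenvectors. We study averages of random convex functions whose gradients are represented by positive semidefinite matrices of trace one and expected rank at most $r$. The construction may be tailored to the subspace over which the eigenvalue is minimized. On the whole space, the least possible $\Delta\beta$ is of order $\sqrt{n/r}+\ln n$. With high probability the same order is optimal on a Gaussian subspace spanned by a large constant times $nr^2$ matrices, so that tailoring gains only a constant factor there. For fixed $r$ and large $m\le n$, the worst value over subspaces of dimension $m$ is of order $\sqrt m$, up to a factor $\sqrt{\ln n}$. Finally, we construct weighted graphs for which every rank-one smoothing on the span of the max-cut data has $\Delta\beta\ge cn^{1/3}$.

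**Key words.** Maximum eigenvalue, randomized smoothing, low-rank matrix, concentration of measure, max-cut.

**AMS subject classifications.** 90C22, 90C25, 60B20

## 1 Introduction

Let $\mathcal S_n$, $n\ge2$, be the space of real symmetric matrices of order $n$, and let $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ be the eigenvalues of $X\in\mathcal S_n$. Many semidefinite programs take the form

$$\min_y\ \lambda_1\Big(A_0+\sum_i y_iA_i\Big).\tag{1}$$

Chen, Qi, Qi and Teo [7] replace $\lambda_1$ in (1) by the exponential penalty

$$F_\varepsilon(X)=\varepsilon\ln\sum_{i=1}^n e^{\lambda_i(X)/\varepsilon}\tag{2}$$

and compute the gradient and the Hessian of the composite function. The quality of such an approximation is described by its error $\Delta$ and its smoothness constant $\beta$ [4]. The product $\Delta\beta$ is invariant under scaling, and its square root enters the iteration bound of accelerated gradient methods. For (2) we have $\Delta\le\varepsilon\ln n$ and, in the operator norm, $\beta\le1/\varepsilon$ [14]. The order $\ln n$ cannot be improved on $\mathcal S_n$ [16].

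The formulae in [7] require a full spectral decomposition. Yet at a fixed matrix only the eigenvectors of the largest eigenvalue matter as $\varepsilon\to0$; see [7, Prop. 3.2 and (28)]. One may therefore hope for an equally good approximation that uses a few vectors. There are two ways to look for one.

The first is randomization. D'Aspremont and El Karoui [8] use rank-one perturbations and obtain $\Delta\beta=O(n)$ with sample gradients of rank one. Their bound is for the Frobenius norm. The preprint of Abernethy, Lee and Tewari [1] carries it over to the operator norm and states the bound $O(\sqrt{n\ln n})$ for a full Gaussian perturbation. Related questions and perturbations appear in online learning [10, 11].

The second is to use the data of (1). Only the subspace $\mathcal L$ spanned by the $A_i$ matters, and a gradient matters only through its projection on $\mathcal L$. If $\dim\mathcal L=m$, the Barvinok–Pataki bound [3, 15] represents every gradient of (2) by a matrix of rank about $\sqrt{2m}$, at no loss.

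We allow both devices together. Let $\kappa_r(\mathcal L)$ be the infimum of $\Delta\beta$ over randomized smoothings on $\mathcal L$ of expected rank at most $r$ (Definition 2.1). The perturbation may be nonlinear and may depend on $\mathcal L$ in any way. Our main result, Theorems 3.4 and 4.3, is that for $1\le r\le n$,

$$c\big(\sqrt{n/r}+\ln n\big)\le\kappa_r(\mathcal L)\le K\big(\sqrt{n/r}+\ln n\big).\tag{3}$$

The upper bound holds for every $\mathcal L$. The lower bound holds for $\mathcal L=\mathcal S_n$, and with high probability for the span of $m\ge Knr^2$ independent Gaussian matrices. Thus a rank of order $n/\ln^2n$ is necessary and sufficient to match (2) on $\mathcal S_n$ up to a constant. For bounded rank, a Gaussian subspace with only $O(n)$ variables is already as hard as the whole space.

The last statement does not follow by embedding. A subspace of dimension $m$ contains a copy of $\mathcal S_d$ only if $d\le\sqrt{2m}$, which would give a bound of order $m^{1/4}$. For fixed $r$ and large $m\le n$, the true worst case lies between constant multiples of $\sqrt m$ and $\sqrt{m\ln n}$ (Theorem 4.4).

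We know of no lower bound in the literature for this model other than the logarithmic one. Our lower bounds concern smoothings, and are not complexity bounds for all algorithms. In particular they do not cover sketches such as those in [2, 6], where the individual samples need not be gradients of convex functions.

The lower bound follows the concentration method of Milman's proof of Dvoretzky's theorem [13]. A single union bound loses a factor $\sqrt r$, and we avoid this loss by choosing a rotation in blocks of doubling size. The passage to a subspace uses a standard estimate from low-rank matrix recovery [5]. The upper bound combines a shifted entropy with a Gaussian sketch of the resolvent. Such a sketch is also used by Allen-Zhu and Li [2].

Section 2 defines the model and collects known facts. Section 3 proves the lower bound in (3), and Section 4 gives the matching constructions. Section 5 treats the max-cut relaxation, and Section 6 lists what remains open.

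**Notation:** We write $\langle X,Y\rangle=\operatorname{tr}X^TY$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm of a vector. The singular values of $T$ are $s_1(T)\ge s_2(T)\ge\cdots$. We put

$$\mathcal D=\{\rho\in\mathcal S_n:\rho\succeq0,\ \operatorname{tr}\rho=1\},\qquad \tau_q(\rho)=\sum_{i>q}\lambda_i(\rho).$$

A *frame* is a matrix with orthonormal columns. The letters $c$ and $K$ denote positive absolute constants that may change from line to line.

## 2 Randomized smoothings

**Definition 2.1** *Let $\xi:\mathcal D\to[-\infty,\infty)$ be a random upper semicontinuous function, and put*

$$\varphi(X)=\max_{\rho\in\mathcal D}\{\langle X,\rho\rangle+\xi(\rho)\},\qquad F(X)=\mathbb E\varphi(X),\tag{4}$$

*where $\mathbb E|\varphi(0)|<\infty$. For a subspace $\mathcal L\subseteq\mathcal S_n$, let*

$$\Delta=\sup_{\mathcal L}(F-\lambda_1)-\inf_{\mathcal L}(F-\lambda_1),$$

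*and let $\beta$ be the least constant such that*

$$F(X+H)+F(X-H)-2F(X)\le\beta\|H\|^2\qquad\forall X,H\in\mathcal L.$$

*We call $F$ a randomized smoothing on $\mathcal L$ if $\Delta$ and $\beta$ are finite. It has rank at most $r$ if, for every $X\in\mathcal L$, the smallest rank of a maximizer in (4) has expectation at most $r$. The infimum of $\Delta\beta$ over such smoothings is $\kappa_r(\mathcal L)$.*

Each $\varphi$ is convex and 1-Lipschitz for $\|\cdot\|$, and the maximizers in (4) are subgradients. Conversely, every finite convex function with subgradients in $\mathcal D$ has the form (4), with $-\xi$ its conjugate. Here are three examples.

- The function (2) corresponds to $\xi(\rho)=-\varepsilon\operatorname{tr}\rho\ln\rho$.
- For any finite family of integrable random matrices $Z_i$, the function $\mathbb E\max_i\lambda_1(X+Z_i)$ corresponds to $\xi(\rho)=\max_i\langle Z_i,\rho\rangle$. It has maximizers of rank one. This includes the constructions of [1, 8].
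- Applying (2) to only the $r$ largest eigenvalues of a randomly perturbed matrix gives maximizers of rank at most $r$.

The next proposition records the logarithmic benchmarks. Part (a) is known, with a better constant [16]. Part (b) is a direct consequence of [3, 15].

**Proposition 2.2** *(a) For every $r$, $\kappa_r(\mathcal S_n)\ge\frac12\lfloor\log_2n\rfloor$.*

*(b) If $\dim\mathcal L=m$ and $(r+1)(r+2)/2>m+1$, then $\kappa_r(\mathcal L)\le\ln n$.*

**Proof.** (a) Let $p=\lfloor\log_2n\rfloor$. Choose diagonal sign matrices $H_1,\dots,H_p$ so that every sign pattern occurs at some diagonal position. For independent random signs $\sigma_i$ we then have $\lambda_1(\sum\sigma_iH_i)=p$. Hence, for $t>0$,

$$tp-\Delta\le\mathbb EF\Big(t\sum\sigma_iH_i\Big)-F(0)\le p\beta t^2/2.$$

Optimizing $t$ gives $\Delta\beta\ge p/2$.

(b) Put $\xi(\rho)=\inf_{X\in\mathcal L}\{F_\varepsilon(X)-\langle X,\rho\rangle\}$. Then $\varphi=F_\varepsilon$ on $\mathcal L$, and every $\rho\in\mathcal D$ with the same projection on $\mathcal L$ as $\nabla F_\varepsilon(X)$ is a maximizer. An extreme point of this set has a rank $s$ with $s(s+1)/2\le m+1$. □

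We will use the following standard facts; see [9, 12, 17, 18].

**Lemma 2.3** *(a) If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(f>\mathbb Ef+s)\le e^{-s^2/2L^2}$ and $\operatorname{Var}f\le L^2$. If $f$ is a function of a uniformly random $d\times2$ frame, $d\ge3$, and is $L$-Lipschitz for $\|\cdot\|_F$, then $\operatorname{Var}f\le KL^2/d$.*

*(b) If $\Gamma$ is a standard Gaussian $j\times q$ matrix and $j\ge q$, then*

$$\mathbb E\|\Gamma\|\le\sqrt j+\sqrt q,\qquad \mathbb P\big(s_q(\Gamma)\le\sqrt j-\sqrt q-s\big)\le e^{-s^2/2},\qquad \mathbb E\max_{|z|=1}\|\Gamma z\|_{\ell_3}\le\sqrt q+2j^{1/3}.$$

*(c) Let $|\zeta|\le|gg'|$, where $g,g'$ are possibly dependent centered Gaussian variables of variance at most one. The mean of $m$ independent copies of $\zeta$ differs from $\mathbb E\zeta$ by more than $s$ with probability at most $2e^{-cm\min(s,s^2)}$.*

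*(d) The unit sphere of $\mathbb R^d$ has a subset $\mathcal N$ of at most $9^d$ points such that $\|X\|\le2\max_{z\in\mathcal N}|z^TXz|$ for all $X\in\mathcal S_d$.*

*(e) For $B_j\in\mathcal S_n$ and independent standard Gaussian variables $g_j$, we have $\mathbb E\lambda_1(\sum g_jB_j)\le(2\|\sum B_j^2\|\ln n)^{1/2}$.*

## 3 Lower bounds

We test $F$ near a multiple of a random projector of rank $k$, where $k$ is a large multiple of $r$. A maximizer of low rank does not see some half of the range of the projector. Lowering the matrix on that half therefore hardly changes $\varphi$. By concentration of measure, the same is then true for a typical half. Lowering both halves together does change $\varphi$, and this forces a large second difference.

### 3.1 A finite family of rotations

Let $k=2^J\ge4$. We split any matrix $Y$ with $k$ columns into consecutive blocks $Y_0,\dots,Y_J$, with $k_0=1$ columns in $Y_0$ and $k_j=2^{j-1}$ columns in $Y_j$ for $j\ge1$. Thus $Y_J$ is the second half of $Y$.

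**Lemma 3.1** *There is a finite set $\mathcal O$ of orthogonal $k\times k$ matrices with the following properties.*

*(a) For each $j$, the tuple $(O_0,\dots,O_j)$ takes at most $33^{k2^j}$ values as $O$ ranges over $\mathcal O$.*

*(b) For every $\rho\in\mathcal D$ and $Y\in\mathbb R^{n\times k}$ with $\|Y\|\le2$, some $O\in\mathcal O$ satisfies*

$$\sum_{j=0}^J2^{j/2}\|\rho YO_j\|_F\le80,\qquad \|\rho^{1/2}YO_J\|_F^2\le\tfrac1{64}+4\tau_{k/4}(\rho).\tag{5}$$

**Proof.** We build $\mathcal O$ block by block. Given $O_0,\dots,O_{j-1}$, let $P_j$ be the projector on the orthogonal complement of their columns, with $P_0=I$. For $j<J$, let $O_j$ range over a $\frac1{16}$-net, in the operator norm, of the $k\times k_j$ frames in the range of $P_j$. By the volume bound, such a net needs at most $33^{kk_j}$ points. Let $O_J$ be a fixed orthonormal basis of the range of $P_J$. This gives (a).

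For (b), put $T=\rho Y$ and $\sigma_j=\|TP_j\|$. Note that $\|T\|_*\le2$. For $j\le J-2$, let $U$ consist of $k_j$ leading right singular vectors of the restriction of $T$ to the range of $P_j$. Choose $O_j$ with $\|O_j-U\|\le\frac1{16}$. Then $\|U^TP_{j+1}\|\le\frac1{16}$. From

$$TP_{j+1}=TUU^TP_{j+1}+T(P_j-UU^T)P_{j+1}$$

we obtain $\sigma_{j+1}\le\sigma_j/16+s_{k_j}(T)$. Since $\sum_{i\ge0}2^is_{2^i}(T)\le2\|T\|_*$, the sum $S=\sum_{j<J}2^j\sigma_j$ satisfies $S\le S/8+11\|T\|_*$. Hence $S\le26$.

Whatever $O_{J-1}$ is, we have $\sigma_J\le\sigma_{J-1}$, so $\sum_{j\le J}2^j\sigma_j\le78$. The first inequality in (5) now follows from $\|TO_j\|_F\le2^{j/2}\sigma_j$.

It remains to choose $O_{J-1}$, which has $k/4$ columns. Let $\rho'$ be the part of the spectral decomposition of $\rho$ belonging to its $k/4$ largest eigenvalues. Take a $k\times(k/4)$ frame $U$ in the range of $P_{J-1}$ whose span contains the row space of $\rho'^{1/2}YP_{J-1}$. Choose $O_{J-1}$ within $\frac1{16}$ of $U$. Then

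$$\|\rho'^{1/2}YO_J\|_F=\|\rho'^{1/2}YUU^TO_J\|_F\le\tfrac18.$$

The part $\rho-\rho'$ contributes at most $4\tau_{k/4}(\rho)$ to $\langle\rho,YO_JO_J^TY^T\rangle$. □

### 3.2 The main estimate

For $d\le n$, we identify $\mathcal S_d$ with the upper left block of $\mathcal S_n$, and we pad matrices with $d$ rows by zero rows. The next result requires only that the maximizers be close to matrices of low rank.

**Proposition 3.2** *There is an absolute constant $c_0>0$ with the following property. Let $1\le q\le c_0d$ and $d\le n$. Suppose that a linear map $M:\mathcal S_d\to\mathcal L$ satisfies*

$$\|M(X)-X\|\le\frac{c_0}{q}\|X\|_*\qquad\forall X\in\mathcal S_d.\tag{6}$$

*Let $F$ be a randomized smoothing on $\mathcal L$ such that, at every $X\in\mathcal L$, a maximizer $\rho$ can be chosen with $\mathbb E\tau_q(\rho)\le\frac1{128}$. Then $\Delta\beta\ge c\sqrt{d/q}$.*

**Proof.** Choose $k=2^J$ with $4q\le k<8q$, and put $\mu=c_0/q$. For small $c_0$ we have $k\le d$ and $\mu k\le\frac1{128}$.

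Let $G$ be a $d\times k$ matrix with independent $N(0,1/d)$ entries, independent of $\xi$. Let $\hat G$ be obtained from $G$ by replacing each singular value $s$ by $\min(s,2)$. Then $\hat G$ lies in $\mathcal K=\{Y\in\mathbb R^{d\times k}:\|Y\|\le2\}$. By Lemma 2.3(a) and (b),

$$\mathbb E\|G-\hat G\|_F\le\sqrt k\;\mathbb E(\|G\|-2)_+\le\sqrt{k/d}.\tag{7}$$

Fix $0<t\le\ell$, and put

$$\Lambda=\operatorname{Diag}[\ell I_{k/2},(\ell-t)I_{k/2}],\qquad \Psi(Y)=\varphi\big(M(Y\Lambda Y^T)\big).$$

In Steps 1–3, $\xi$ is fixed and expectations are over $G$.

*Step 1: Lipschitz envelopes.* Let $\mathcal P$ be the set of vectors $\alpha=(\alpha_0,\dots,\alpha_J)$ whose entries are nonnegative multiples of $1/(J+1)$ with sum at most 81. It has at most $2^{82(J+1)}\le2^{82k}$ elements. For $\alpha\in\mathcal P$ define

$$L_j=2\alpha_j2^{-j/2}+k^{-1/2},\qquad |D|_\alpha=\ell\sum_jL_j\|D_j\|_F,\qquad \Psi_\alpha(Z)=\min_{Y\in\mathcal K}\{\Psi(Y)+|Z-Y|_\alpha\}.$$

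We have $\sum_j2^{j/2}L_j\le166$, and so $|D|_\alpha\le166\ell\|D\|_F$. The function $\Psi_\alpha$ is 1-Lipschitz for $|\cdot|_\alpha$. Taking $Y=\hat G$ and using (7),

$$\mathbb E\Psi_\alpha(G)\le\mathbb E\Psi(\hat G)+166\ell\sqrt{k/d}.\tag{8}$$

*Step 2: a union bound for each block.* Revealing the blocks of $G$ in order gives the martingale decomposition

$$\Psi_\alpha(G)-\mathbb E\Psi_\alpha(G)=\sum_{j=0}^J\delta_{\alpha,j}(G_0,\dots,G_j).$$

Given the earlier blocks, $\delta_{\alpha,j}$ is a centered $\ell L_j$-Lipschitz function of $G_j$. By Lemma 2.3(a),

$$\mathbb P\big(\delta_{\alpha,j}>u\,\ell L_j2^{j/2}\sqrt{k/d}\big)\le e^{-u^2k2^j/2}.$$

Apply the decomposition to $GO$ for $O\in\mathcal O$. This matrix has the same law as $G$, and the $j$th term depends on $O$ only through $(O_0,\dots,O_j)$. So there are at most $2^{82k}33^{k2^j}\le e^{61k2^j}$ different $j$th terms. For $u\ge16$, the probability that some term exceeds its threshold is at most $\sum_je^{-u^2k2^j/4}\le2e^{-u^2}$. For each $\alpha$, the thresholds add up to at most $166u\ell\sqrt{k/d}$. Hence

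$$\mathbb E\max_{\alpha\in\mathcal P,\,O\in\mathcal O}\big[\Psi_\alpha(GO)-\mathbb E\Psi_\alpha(G)\big]\le K\ell\sqrt{k/d}.\tag{9}$$

*Step 3: one rotation loses little.* Let $\rho$ be the chosen maximizer at $X=\ell M(\hat G\hat G^T)$. Take $O$ from Lemma 3.1 for $\rho$ and $\hat G$, and put $Z=\hat GO$. By (5), there is $\alpha\in\mathcal P$ with $\alpha_j\ge2^{j/2}\|\rho Z_j\|_F$ for all $j$.

Let $Y\in\mathcal K$ and $D=Y-Z$. Use $\rho$ as a candidate in (4). Since $Z\Lambda Z^T=\ell\hat G\hat G^T-tZ_JZ_J^T$,

$$\Psi(Y)-\varphi(X)\ge\langle M(Y\Lambda Y^T-Z\Lambda Z^T),\rho\rangle-t\langle M(Z_JZ_J^T),\rho\rangle.\tag{10}$$

As $D\Lambda D^T\succeq0$, we have

$$\langle Y\Lambda Y^T-Z\Lambda Z^T,\rho\rangle\ge2\langle D,\rho Z\Lambda\rangle\ge-2\ell\sum_j\alpha_j2^{-j/2}\|D_j\|_F.$$

Moreover, $Y\Lambda Y^T-Z\Lambda Z^T=D\Lambda Y^T+Z\Lambda D^T$ has nuclear norm at most $4\ell\sqrt k\|D\|_F$. By (6), applying $M$ changes its inner product with $\rho$ by at most $\ell k^{-1/2}\|D\|_F$. So the first term on the right of (10) is at least $-|D|_\alpha$.

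For the second term, (5) and (6) give

$$\langle M(Z_JZ_J^T),\rho\rangle\le\tfrac1{64}+4\tau_q(\rho)+2\mu k\le\tfrac1{32}+4\tau_q(\rho).$$

Since $Y\in\mathcal K$ was arbitrary, $\Psi_\alpha(Z)\ge\varphi(X)-t(\frac1{32}+4\tau_q(\rho))$. Therefore

$$\varphi(X)\le\Psi_\alpha(GO)+166\ell\|G-\hat G\|_F+t\big(\tfrac1{32}+4\tau_q(\rho)\big).\tag{11}$$

*Step 4: the second difference.* Let $G'$ and $G''$ be the two halves of $\hat G$, and put

$$A=M(G'G'^T),\qquad B=M(G''G''^T),\qquad h(a,b)=\mathbb EF(aA+bB).$$

The function $h$ is convex and symmetric. Combine (7)–(9) with (11) and average over $\xi$. This gives

$$h(\ell,\ell)-h(\ell,\ell-t)\le\gamma\ell+t/16,\qquad\gamma:=K\sqrt{k/d}.\tag{12}$$

We may assume $\gamma\le\frac18$ by decreasing $c_0$.

Let $g$ be the first column of $G$. Since $\min(x,4)\ge x-x^2/16$, we have $\mathbb E\|\hat G\|^2\ge\mathbb E\min(|g|^2,4)\ge\frac{13}{16}$. By (6), it follows that $\mathbb E\lambda_1(A+B)\ge\frac34$. Also by (6), $\|A-B\|\le5$.

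Now let $\ell>4\Delta$. Then $h(\ell,\ell)-h(0,0)\ge\frac34\ell-\Delta\ge\ell/2$. By convexity,

$$h(\ell,\ell)-h(\ell-t/2,\ell-t/2)\ge t/4.$$

Take the second difference of $F$ at $(\ell-t/2)(A+B)$ in the direction $\frac t2(A-B)$. With (12), we obtain

$$\tfrac{25}4\beta t^2\ge2h(\ell,\ell-t)-2h(\ell-t/2,\ell-t/2)\ge\tfrac38t-2\gamma\ell.$$

The choice $t=8\gamma\ell$ gives $\beta\ell\ge1/(400\gamma)$. Letting $\ell$ decrease to $4\Delta$ completes the proof. □

### 3.3 Gaussian subspaces

Condition (6) can hold in a subspace whose dimension is linear in $d$. The following is a rank-one form of the restricted isometry property; compare [5].

**Lemma 3.3** *Let $A_1,\dots,A_m$, $m\ge d$, be independent standard Gaussian elements of the Euclidean space $\mathcal S_d$, and let $M(X)=\frac1m\sum_i\langle A_i,X\rangle A_i$. With probability at least $1-2e^{-d}$,*

$$\|M(X)-X\|\le K\sqrt{d/m}\,\|X\|_*\qquad\forall X\in\mathcal S_d.$$

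**Proof.** For unit vectors $u,v$, the number $\langle M(uu^T),vv^T\rangle$ is a mean of the kind in Lemma 2.3(c), with expectation $\langle uu^T,vv^T\rangle$. Take $s=K\sqrt{d/m}$ and a union bound over $u,v\in\mathcal N$. Lemma 2.3(d), applied in $u$ and then in $v$, extends the bound to all unit vectors at the cost of a factor 4. This proves the claim for $X=uu^T$. The general case follows from the spectral decomposition of $X$. □

**Theorem 3.4** *Let $1\le r\le n$. The inequality*

$$\kappa_r(\mathcal L)\ge c\big(\sqrt{n/r}+\ln n\big)$$

*holds for $\mathcal L=\mathcal S_n$. It also holds, with probability at least $1-2e^{-n}$, for the span $\mathcal L$ of $m\ge Knr^2$ independent standard Gaussian elements of $\mathcal S_n$.*

**Proof.** Put $q=128r$. For a smoothing of rank at most $r$, choose a maximizer $\rho$ of least rank. Markov's inequality gives

$$\mathbb E\tau_q(\rho)\le\mathbb P(\operatorname{rank}\rho>q)\le\tfrac1{128}.$$

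Suppose first that $r\le n/\ln^2n$ and $q\le c_0n$. Apply Proposition 3.2 with $d=n$, taking for $M$ the identity or the map of Lemma 3.3. This gives $\kappa_r(\mathcal L)\ge c\sqrt{n/r}$, which suffices because $\sqrt{n/r}\ge\ln n$.

In the remaining case, $\sqrt{n/r}$ is at most a constant times $\ln n$, and so $r^2\ge cn$. For $K$ large, we then have $m\ge n(n+1)/2$, and $\mathcal L=\mathcal S_n$ almost surely. Proposition 2.2(a) gives the result. □

**Remark.** The event in Theorem 3.4 depends only on the matrices $A_i$. On this event the bound holds for all smoothings simultaneously, including those designed after the $A_i$ are known.

## 4 Regularized smoothings

We now show that the lower bound is attained. The first two constructions work on all of $\mathcal S_n$, and hence on every subspace.

### 4.1 Rank one

We perturb the Rayleigh quotient by a linear term.

**Proposition 4.1** *Let $g\in\mathbb R^n$ be standard Gaussian, and let*

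$$\varphi(X)=\max_{|v|=1}\{v^TXv+2g^Tv\}.$$

*Then $F=\mathbb E\varphi$ is a randomized smoothing on $\mathcal S_n$ of rank one, with $\Delta\le2\sqrt n$ and $\beta\le16$.*

**Proof.** This is (4) with $\xi(vv^T)=2|g^Tv|$ and $\xi=-\infty$ elsewhere. The bound on $\Delta$ follows from $0\le\varphi-\lambda_1\le2|g|$.

By rotation invariance, we may assume that $X$ is diagonal with nonincreasing entries. Almost surely all $g_i$ are nonzero. There is then a $w>\lambda_1(X)$ such that, with $y_i=w-\lambda_i(X)$, the vector with entries $v_i=g_i/y_i$ has length one. For any unit vector $u$,

$$u^TXu+2g^Tu=w+g^Tv-\sum_iy_i(u_i-v_i)^2.$$

In particular, $\varphi(X)=w+g^Tv$.

Suppose that $u_1v_1\ge0$, and write $z=u-v=(z_1,z')$. As $u$ and $v$ have length one, $|z_1v_1|\le|u_1^2-v_1^2|\le2|z'|$. Hence $|z'|^2\ge v_1^2|z|^2/5$. Using $y_1|v_1|=|g_1|$ and $y_2\ge|g_2|$, we get

$$\sum_iy_iz_i^2\ge\max\{y_1,\ y_2v_1^2/5\}\,|z|^2\ge\eta|z|^2,\qquad \eta:=(g_1^2|g_2|/5)^{1/3}.$$

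Also $u^THu-v^THv\le2\|H\||z|$. So the objective for $X+H$ at $u$ is at most $\varphi(X)+v^THv+\|H\|^2/\eta$.

If $u_1v_1<0$, change the sign of $u_1$. This preserves $u^TXu$, increases $2g^Tu$ by $4|g_1u_1|$, and changes $u^THu$ by at most $4\|H\||u_1|$. Therefore

$$\varphi(X+H)\le\varphi(X)+v^THv+\|H\|^2/\eta+4(\|H\|-|g_1|)_+.$$

The formula $\mathbb E|g_1|^{-a}=2^{-a/2}\Gamma(\frac{1-a}2)/\sqrt\pi$ gives $\mathbb E\eta^{-1}<6$. The last term has expectation at most $2\|H\|^2$. Adding the inequalities for $H$ and $-H$ gives $\beta\le16$. □

### 4.2 Higher rank

For an integer $1\le q\le n$, let $G$ be an $n\times q$ matrix with independent $N(0,q^{-2})$ entries. Define

$$\psi(x)=\Big(x+\frac1q\Big)\ln(1+qx)-x,\qquad \xi(\rho)=2\operatorname{tr}(G^T\rho G)^{1/2}-\operatorname{tr}\psi(\rho).\tag{13}$$

Then $\psi'(x)=\ln(1+qx)$, and the conjugate of $\psi$ is $\psi^*(y)=(e^y-1-y)/q$. Unlike the entropy behind (2), $\psi$ has finite slope at zero, so it does not force full rank.

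**Proposition 4.2** *The penalty (13) defines a randomized smoothing on $\mathcal S_n$ of rank at most $30q$, with $\Delta\le2\sqrt{n/q}+\ln(1+q)$ and $\beta\le300$.*

**Proof.** We have $-\ln(1+q)\le\xi\le2\|G\|_F$ and $\mathbb E\|G\|_F\le\sqrt{n/q}$. This gives the bound on $\Delta$.

*Step 1: optimality conditions.* Fix $X$, let $\rho$ be a maximizer, and put $B=G^T\rho G$. Almost surely $G$ has rank $q$, and then $B\succ0$. Otherwise, moving to $(1-s)\rho+sI/n$ would gain a term of order $\sqrt s$ and lose only $O(s)$.

Put $N=\ln(I+q\rho)\succeq0$. The gradient of the objective at $\rho$ is $X+GB^{-1/2}G^T-N$. Let $w$ be its largest eigenvalue. Optimality gives

$$Y:=wI-X+N\succeq GB^{-1/2}G^T,\qquad Y\rho=GB^{-1/2}G^T\rho.\tag{14}$$

Let $U=\rho GB^{-1/2}$. Then $YU=G$. Since $\rho^{1/2}GB^{-1}G^T\rho^{1/2}$ is a projector, we have $UU^T\preceq\rho$, and so $\|U\|_F\le1$. Also $\langle Y,\rho\rangle=\langle G,U\rangle=\operatorname{tr}B^{1/2}$. Hence

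$$\varphi(X)=w+\operatorname{tr}\psi^*(N)+\langle G,U\rangle.\tag{15}$$

Let $\nu$ be the number of eigenvalues of $X$ that exceed $w-1$. As $Y\succeq wI-X$, at most $\nu$ eigenvalues of $Y$ are less than 1. By (14), $Y$ maps the range of $\rho$ into the range of $G$. Therefore

$$\operatorname{rank}\rho\le q+\nu.\tag{16}$$

*Step 2: the size of $\nu$.* Fix an ordered eigenbasis of $X$, and let $V_j$ consist of its first $j$ vectors. Since $\ln^2(1+x)\le x$, we have $\|N\|_F\le\sqrt q$. Since $X-wI\preceq N$, we also have $\|(X-wI)_+\|_F\le\sqrt q$. On the range of $V_\nu$, the positive part of $wI-X$ has norm at most 1. So $G=(wI-X)U+NU$ gives

$$\|V_\nu^TG\|_*\le\|U\|_*+2\sqrt q\,\|U\|_F\le3\sqrt q.$$

For each fixed $j$, the matrix $\Gamma_j=qV_j^TG$ is standard Gaussian. If $\nu\ge j\ge q$, then $s_q(\Gamma_j)\le s_q(\Gamma_\nu)\le3\sqrt q$. By Lemma 2.3(b), $\mathbb P(\sqrt\nu\ge4\sqrt q+s)\le e^{-s^2/2}$. Integrating,

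$$\mathbb E\nu\le16q+8\sqrt{\pi q/2}+2\le29q.\tag{17}$$

Together with (16), this proves the bound on the rank.

*Step 3: smoothness.* Let $\|H\|\le\frac12$, and let $R$ be the spectral projector of $Y$ for $[1,\infty)$. Put $H_2=RHR$ and $H_1=H-H_2$. Then $\operatorname{rank}H_1\le2\nu$ and $\|H_1\|\le2\|H\|$.

The matrix $Y'=Y-H_2$ commutes with $R$ and satisfies $Y'\succeq R/2$. Let $U'=U+(Y')^\dagger H_2U$, where $\dagger$ denotes the pseudoinverse. Then $Y'U'=G$, and

$$\langle G,U'\rangle=\operatorname{tr}U'^TY'U'\le\langle G,U\rangle+\operatorname{tr}U^TH_2U+2\|H\|^2.$$

For every $\sigma\in\mathcal D$,

$$2\operatorname{tr}(G^T\sigma G)^{1/2}=2\|\sigma^{1/2}Y'U'\|_*\le\langle Y',\sigma\rangle+\operatorname{tr}U'^TY'U'.$$

Since $X+H+Y'=wI+N+H_1$, Fenchel's inequality now gives

$$\varphi(X+H)\le w+\operatorname{tr}\psi^*(N+H_1)+\langle G,U'\rangle.$$

Add the same inequality for $-H$ and subtract twice (15). By the Golden–Thompson inequality $\operatorname{tr}e^{N\pm H_1}\le\operatorname{tr}e^Ne^{\pm H_1}$,

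$$\begin{aligned}\varphi(X+H)+\varphi(X-H)-2\varphi(X)&\le\frac2q\operatorname{tr}\big[(I+q\rho)(\cosh H_1-I)\big]+4\|H\|^2\\&\le(9+10\nu/q)\|H\|^2.\end{aligned}$$

Here we used $2(\cosh x-1)\le\frac54x^2$ for $|x|\le1$. For $\|H\|>\frac12$, the same bound holds because $\varphi$ is 1-Lipschitz. Taking expectations and using (17) gives $\beta\le300$. □

**Theorem 4.3** *For every subspace $\mathcal L\subseteq\mathcal S_n$ and every $1\le r\le n$, we have $\kappa_r(\mathcal L)\le K(\sqrt{n/r}+\ln n)$.*

**Proof.** If $r<30$, use Proposition 4.1. Otherwise use Proposition 4.2 with $q=\lfloor r/30\rfloor$. □

### 4.3 Few variables

When $\dim\mathcal L$ is much smaller than $n$, a perturbation tailored to $\mathcal L$ does better.

**Theorem 4.4** *(a) If $\dim\mathcal L=m$, then $\kappa_1(\mathcal L)\le\sqrt{2m\ln n}$.*

*(b) If $Kr^3\le m\le n$, then some $\mathcal L\subseteq\mathcal S_n$ of dimension at most $m$ has $\kappa_r(\mathcal L)\ge c\sqrt{m/r^3}$.*

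**Proof.** (a) Give $\mathcal L$ the Euclidean norm $|\cdot|_E$ whose unit ball is the ellipsoid of least volume containing the unit ball of $\|\cdot\|$. Then $|H|_E\le\|H\|$. By John's theorem, the identity of this Euclidean space equals $\sum_ja_jB_j\otimes B_j$, where $\|B_j\|=|B_j|_E=1$, $a_j>0$ and $\sum a_j=m$. So for independent standard Gaussian $g_j$, the matrix $Z=\sum_j\sqrt{a_j}\,g_jB_j$ is standard Gaussian in $(\mathcal L,|\cdot|_E)$.

Let $F(X)=\mathbb E\lambda_1(X+Z)$. By Jensen's inequality and Lemma 2.3(e),

$$0\le F-\lambda_1\le\mathbb E\lambda_1(Z)\le\sqrt{2m\ln n}.$$

The derivative of $\lambda_1$ in a direction $H\in\mathcal L$ is bounded by $\|H\|$. Gaussian integration by parts therefore bounds the second derivative of $F$ in that direction by $\|H\|\,\mathbb E|\langle Z,H\rangle_E|\le\|H\|^2$. Thus $\beta\le1$.

(b) Take $d=\lfloor m/(K'r^2)\rfloor$ with $K'$ a large constant. By Lemma 3.3, some $m$ matrices in $\mathcal S_d\subseteq\mathcal S_n$ span a subspace satisfying (6) with $q=128r$. If $K$ is large, then $q\le c_0d$. Markov's inequality and Proposition 3.2 give the result. □

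## 5 A combinatorial application

Let $C$ be the Laplace matrix of a weighted graph on $n$ vertices, and let $e$ be the vector of ones. In [7, Sec. 5], the semidefinite relaxation of the max-cut problem is written as

$$\min_y\ n\lambda_1(C-\operatorname{Diag}[y])+e^Ty.$$

The corresponding subspace $\mathcal L_C$ is spanned by $C$ and the diagonal matrices. We show that rank-one smoothing can lose a power of $n$ here, even when it is designed for the given graph. The construction is suggested by the max-cut formulation of phase retrieval [19].

**Theorem 5.1** *For all sufficiently large $n$, there is a graph on $n$ vertices with nonnegative weights such that*

$$cn^{1/3}\le\kappa_1(\mathcal L_C)\le32\sqrt n.$$

*The lower bound remains true if $\beta$ is measured only along diagonal directions $H$.*

**Proof.** The upper bound is Proposition 4.1.

*Step 1: the graph.* Put $N=\lfloor n/2\rfloor$ and $d=\lfloor N^{2/3}\rfloor$. Let $a_1,\dots,a_N$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $S=\frac1N\sum a_ia_i^T$. Let $V$ be the $n\times d$ matrix with rows $\pm(2N)^{-1/2}a_i^TS^{-1/2}$, and one zero row if $n$ is odd. Then $V^TV=I$ and $V^Te=0$.

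Give the edge $ij$ the weight $1-(VV^T)_{ij}\ge0$. Then $\mathcal L_C$ contains

$$C_0=VV^T-I-ee^T\preceq0,$$

whose kernel is the range of $V$.

For $y\in\mathbb R^N$, let $Z(y)$ be the diagonal matrix with $y_i$ in the two positions belonging to $\pm a_i$, and zero in the remaining position, if any. Put

$$T(y)=V^TZ(y)V=S^{-1/2}\Big(\frac1N\sum_iy_ia_ia_i^T\Big)S^{-1/2}.$$

On $\mathbb R^2$, define $f(x)=\min(|x|,1)$ and $g(x)=\min(|x_1|,1)-\min(|x_2|,1)$. For a $d\times2$ frame $Q=[u,v]$, let

$$X(Q)=T\big((f(Q^Ta_i))_i\big),\qquad H(Q)=T\big((g(Q^Ta_i))_i\big).$$

For a standard Gaussian vector $a$, symmetry gives

$$\mathbb Ef(Q^Ta)aa^T=b_0I+b_1QQ^T,\qquad \mathbb Eg(Q^Ta)aa^T=b_2(uu^T-vv^T).$$

Here $b_0,b_1,b_2$ are absolute constants. With $x$ standard Gaussian in $\mathbb R^2$, we have $b_1=\operatorname{Cov}(f(x),|x|^2/2)>0$ and $b_2=\operatorname{Cov}(\min(|x_1|,1),x_1^2)>0$. Put

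$$\delta(Q)=\|X(Q)-b_0I-b_1QQ^T\|+\|H(Q)-b_2(uu^T-vv^T)\|.$$

This quantity is bounded, and its law does not depend on $Q$. Since $d/N\to0$, Lemma 2.3(c) and (d) show that $\|S-I\|\to0$ and $\delta(Q)\to0$ in probability. Using also Lemma 2.3(b) and Markov's inequality, we can fix the $a_i$ so that

$$S\succeq\tfrac12I,\qquad \max_{|z|=1}\frac1N\sum_i|a_i^Tz|^3\le K,\qquad \mathbb E_Q\,\delta(Q)=o(1),\tag{18}$$

where $Q$ is uniformly random. This fixes the graph. The functions $f$ and $g$ are Lipschitz, so (18) and Hölder's inequality give

$$\|X(Q)-X(Q')\|+\|H(Q)-H(Q')\|\le K\|Q-Q'\|_F.\tag{19}$$

*Step 2: restriction to the range of $V$.* Consider a smoothing of rank one on $\mathcal L_C$. For $Y\in\mathcal S_d$, put

$$\tilde\varphi(Y)=\max\{\langle Y,\sigma\rangle+\xi(V\sigma V^T):\ \sigma\succeq0,\ \operatorname{tr}\sigma=1\}.$$

For diagonal $Z$, the value $\varphi(sC_0+Z)$ decreases to $\tilde\varphi(V^TZV)$ as $s\to\infty$. Indeed, it is never smaller than $\tilde\varphi(V^TZV)$. If its limit is finite, then every limit point of the maximizers is supported on the kernel of $C_0$, and upper semicontinuity gives the reverse inequality. In the same way, $\lambda_1(sC_0+Z)$ decreases to $\lambda_1(V^TZV)$.

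By monotone convergence, $\mathbb E\tilde\varphi-\lambda_1$ is finite and has oscillation at most $\Delta$ on the range of $T$. There, the second differences of $\mathbb E\tilde\varphi$ in a direction $T(y)$ are at most $\beta\|y\|_\infty^2$. Letting $s$ run through the integers also shows that, at each point of this range, $\tilde\varphi$ almost surely has a maximizer of rank one.

*Step 3: the second difference.* Let $\ell>4\Delta/b_1$ and $0<t\le\ell$. Let $Q$ be uniformly random and independent of $\xi$, and let $zz^T$ be a maximizer for $\tilde\varphi$ at $\ell X(Q)$. Then

$$\ell z^TX(Q)z\ge\tilde\varphi(\ell X(Q))-\tilde\varphi(0).$$

Taking expectations and using (18), we get $b_1\mathbb E|Q^Tz|^2\ge b_1-\Delta/\ell-o(1)$. So $\mathbb E|Q^Tz|^2\ge\frac12$ for large $n$.

For $j=0,1,2,3$, let $Q_j=[u_j,v_j]$ be $Q$ rotated in its own plane by the angle $j\pi/4$. Then $X(Q_j)=X(Q)$ and $H(Q_2)=-H(Q)$. Moreover,

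$$\max_jz^T(u_ju_j^T-v_jv_j^T)z\ge|Q^Tz|^2/\sqrt2.$$

Put $\Psi(Q)=\tilde\varphi(\ell X(Q)+tH(Q))$. Using $zz^T$ as a candidate in the definition of $\Psi(Q_j)$, we obtain for large $n$

$$\mathbb E\max_j\Psi(Q_j)\ge\mathbb E\tilde\varphi(\ell X(Q))+b_2t/4.$$

On the other hand, for each $\xi$ the function $\Psi$ is $K\ell$-Lipschitz by (19), and each $Q_j$ has the law of $Q$. Lemma 2.3(a) gives

$$\mathbb E\max_j\Psi(Q_j)\le\tfrac12\mathbb E\big[\Psi(Q_0)+\Psi(Q_2)\big]+\frac{K\ell}{\sqrt d}\le\mathbb E\tilde\varphi(\ell X(Q))+\frac{\beta t^2}2+\frac{K\ell}{\sqrt d}.$$

Take $t=8K\ell/(b_2\sqrt d)$, which is at most $\ell$ for large $n$. The last two displays give $\beta\ell\ge c\sqrt d$. Letting $\ell$ decrease to $4\Delta/b_1$ gives $\Delta\beta\ge cn^{1/3}$. Only diagonal directions were used in bounding the second differences. □

## 6 Conclusions and future research

For randomized smoothings of expected rank at most $r$, the best product of error and smoothness on $\mathcal S_n$ is of order $\sqrt{n/r}+\ln n$. Within this model, the number of vectors used by the exponential penalty can be reduced by a factor of order $\ln^2n$ at the cost of a constant, and by no more. With high probability, knowing the data gives no further improvement on a Gaussian subspace spanned by $Knr^2$ matrices.

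Three questions remain. First, Theorem 4.4 does not determine the joint dependence on $m$ and $r$ when $r$ grows. A natural guess is $1+\sqrt m/r$, up to logarithms, which would meet the Barvinok–Pataki bound. Second, the exponent for the max-cut relaxation lies between $1/3$ and $1/2$, and we have not determined it. Third, Proposition 4.2 bounds the rank only in expectation, and we have not studied the arithmetic cost of finding its maximizer.

## References

[1] J. Abernethy, C. Lee and A. Tewari, *Spectral smoothing via random matrix perturbations*, arXiv:1507.03032, 2015.

[2] Z. Allen-Zhu and Y. Li, *Follow the compressed leader: faster online learning of eigenvectors and faster MMWU*, in Proc. ICML, 2017.

[3] A.I. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom., 13 (1995), pp. 189–202.

[4] A. Beck and M. Teboulle, *Smoothing and first order methods: a unified framework*, SIAM J. Optim., 22 (2012), pp. 557–580.

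[5] E.J. Candès and Y. Plan, *Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements*, IEEE Trans. Inform. Theory, 57 (2011), pp. 2342–2359.

[6] Y. Carmon, J.C. Duchi, A. Sidford and K. Tian, *A rank-1 sketch for matrix multiplicative weights*, in Proc. COLT, 2019.

[7] X. Chen, H. Qi, L. Qi and K.-L. Teo, *Smooth convex approximation to the maximum eigenvalue function*, manuscript of February 9, 2001.

[8] A. d'Aspremont and N. El Karoui, *A stochastic smoothing algorithm for semidefinite programming*, SIAM J. Optim., 24 (2014), pp. 1138–1177.

[9] K.R. Davidson and S.J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[10] E. Hazan, S. Kale and M.K. Warmuth, *On-line variance minimization in $O(n^2)$ per trial?*, in Proc. COLT, 2010, pp. 314–315.

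[11] W. Kotłowski and M.K. Warmuth, *PCA with Gaussian perturbations*, arXiv:1506.04855, 2015.

[12] E.S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[13] V.D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Math. 1200, Springer-Verlag, 1986.

[14] Yu. Nesterov, *Smoothing technique and its applications in semidefinite optimization*, Math. Programming, 110 (2007), pp. 245–259.

[15] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998), pp. 339–358.

[16] T. Samakhoana and B. Grimmer, *An elementary proof of the near optimality of LogSumExp smoothing*, arXiv:2512.10825, 2025.

[17] J.A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn., 8 (2015), pp. 1–230.

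[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[19] I. Waldspurger, A. d'Aspremont and S. Mallat, *Phase recovery, MaxCut and complex semidefinite programming*, Math. Programming, 149 (2015), pp. 47–81.
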